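# Optimal denoising of a chaotic trajectory under weak noise: a cube law for almost every chaotic logistic map

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary trajectory of a dynamical system is observed through independent additive noise of scale $\sigma$. We study the smallest mean squared error $r(\sigma)$ that a filter can reach on a long record. For almost every logistic map without an attracting cycle, and for the logistic map of parameter 4, each with its absolutely continuous invariant law, we prove that $r(\sigma)\sim\Gamma\sigma^3$ as $\sigma\to0$, with an explicit constant $\Gamma\in(0,\infty)$. The noise only needs a density that is Hölder continuous in $L^1$, so it may be uniform, Gaussian or Cauchy. Under mild conditions on the noise, a median filter that uses neither the map nor the noise law reaches the order $\sigma^3$ from polynomially many observations. We also prove that $r(\sigma)=o(\sigma^2)$ for every Lipschitz system on a compact subset of $\mathbb R^d$ and every noise law. Finally, for an expanding map with two separated branches, its law of maximal entropy and power-law noise, we find the exact constant in $\log r(\sigma)\sim-C\log^2(1/\sigma)$.

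**Keywords:** dynamical systems, chaos, logistic map, noise reduction, Gaussian noise, Cauchy noise, Bayes' estimate, median filter.

## 1 Introduction

Lalley (1999) showed that a small bounded noise can be removed entirely from a uniformly hyperbolic trajectory, and that homoclinic pairs prevent this for Gaussian noise [10]. The usual test cases of noise reduction, beginning with the logistic map, are not uniformly hyperbolic. This paper determines how much of a weak noise must remain for almost every chaotic logistic map.

Let $z$ be an evolution function on a compact set $X\subset\mathbb R^d$, with an invariant probability $\mu$. We consider the stationary trajectory

$$x_{t+1}=z(x_t),\qquad x_t\sim\mu,\qquad t\in\mathbb Z,$$

and its noisy observation

$$u_t=x_t+\sigma\varepsilon_t .$$

The $\varepsilon_t$ are independent, identically distributed and independent of the trajectory. Their law is fixed, and $\sigma$ tends to zero. The error of Bayes' estimate is

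$$r(\sigma)=\mathbb E\,\big|x_0-\mathbb E[x_0\mid (u_t)_{t\in\mathbb Z}]\big|^2. \tag{1}$$

Every filter $\hat x$ built from $u_1,\dots,u_N$, even with knowledge of $z$ and $\mu$, satisfies $N^{-1}\sum_t\mathbb E|\hat x_t-x_t|^2\ge r(\sigma)$. By martingale convergence, this bound is approached as $N\to\infty$.

Garcin and Guégan (2015) denoise the evolution function by wavelet shrinkage in the phase space, as a route to the pure trajectory [5]. They test the method on the logistic map with weak Gaussian and Cauchy noise, report the proportion of noise eliminated, and use local medians against outliers. Their study leads to three questions about the trajectory.

- ▷ **How much noise can be eliminated?** For unimodal maps satisfying the conditions (A2) and (A3) below, and a noise density that is Hölder continuous in $L^1$, we prove $r(\sigma)\sim\Gamma\sigma^3$. This covers almost every chaotic logistic map.
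- ▷ **Is leptokurtic noise an intrinsic obstacle?** For these maps it changes only the constant $\Gamma$. For expanding maps with separated branches, the tails govern the error.
- ▷ **Must the evolution function be known?** Not for the order $\sigma^3$. It is reached by taking medians over times with similar neighbouring observations, for a class of noises that contains the Gaussian and Cauchy laws.

The cube has a simple origin. A proportion of order $\sigma$ of the states lies within $\sigma$ of the turning point. Such a state has a mirror image with the same future and a nearby past, and confusing the two costs $\sigma^2$. The work lies in showing that nothing else contributes, although the map is not uniformly expanding, its invariant density may be unbounded and the noise may have no moment.

Section 2 recalls earlier results. Section 3 states ours, and Section 4 treats the logistic map of parameter 4. The proofs are in the appendices.

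## 2 Standard noise reduction

We recall the closest results and refer to [13] for a survey.

- ▷ **Zero entropy.** An integrable stationary signal of zero entropy can be recovered exactly from its sum with independent, integrable, i.i.d. noise [4].
- ▷ **Hyperbolic and expansive systems.** Averaging over matching windows removes a small bounded centred noise. Homoclinic pairs obstruct recovery under Gaussian noise [10, 11], and the related indistinguishable states are studied in [9]. These results do not evaluate the remaining error.
- ▷ **Shadowing.** The methods of [7, 3] fit an exact orbit to the data. Their loss of accuracy near homoclinic tangencies was observed numerically and explained by linearization.
- ▷ **The tent map.** Chen and Wornell [2] study the maximum-likelihood estimate of the initial state of the full tent map in Gaussian noise. Their approximate analysis of wrong sign decisions gives an error floor of order $\sigma^3$. This is the closest precedent for our exponent and its mechanism. See [14] for more recent work on estimation from noisy chaotic signals.
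- ▷ **Universal denoising.** Grouping observations by their two-sided context gives asymptotically optimal filters when the noise law is known [19, 17]. This theory does not give the value of the optimum.

## 3 Main results

We write $z^n$ for the $n$-th iterate and $|A|$ for the Lebesgue measure of a set. Each theorem uses some of the following assumptions.

**(A1)** *$z:X\to X$ is Lipschitz continuous. We fix a Lipschitz constant $K\ge2$.*

**(A2)** *$X=[0,1]$, $z(0)=z(1)=0$ and $z(x)=z(c)-b|\xi(x)|^\ell$, where $0<c<1$, $b>0$ and $\ell\ge1$. The function $\xi$ is $C^1$ on $[0,1]$, with $\xi'>0$, $\xi(c)=0$ and $\xi'(c)=1$. Away from $c$, $z$ is $C^3$ and its Schwarzian derivative $z'''/z'-\frac32(z''/z')^2$ is non-positive.*

**(A3)** *There are $C_0>0$, $\lambda>1$ and $\gamma>0$ such that:*

- *(a) every interval on which $z^n$ is monotone has length at most $C_0\lambda^{-n}$;*
- *(b) $\mu(A)\le C_0|A|^\gamma$ for every Borel set $A$;*
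- *(c) the points $c_n=z^n(c)$, $n\ge1$, differ from $c$, and $n^{-1}\log|c_n-c|\to0$.*

**(A4)** *The noise has a density $p$, and $\int|p(w+e)-p(w)|\,dw\le C|e|^\tau$ for some $C,\tau>0$ and all $e$.*

**(A5)** *The noise has median zero and a bounded density, which is bounded away from zero near the origin. Moreover, $\mathbb E|\varepsilon_0|^\alpha<\infty$ for some $\alpha>0$.*

Assumption (A2) describes a map with one fold and implies (A1). Assumption (A3) replaces uniform hyperbolicity. Every density of bounded variation satisfies (A4). The centred uniform, Gaussian, Student and Cauchy laws satisfy both (A4) and (A5).

### 3.1 Bayes' estimate for a Lipschitz system

Under Cauchy noise, an i.i.d. signal with two values has a Bayes error of order $\sigma$. A Lipschitz evolution function rules out such behaviour.

**Theorem 1.** *Assume (A1). For every invariant probability $\mu$ and every noise law on $\mathbb R^d$, $r(\sigma)=o(\sigma^2)$ as $\sigma\to0$.*

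This is a weak-noise counterpart of Furstenberg's theorem [4] for systems that may have positive entropy. The Gaussian case can also be deduced from the relation between mutual information and Bayes error [6]. Our proof needs neither a density nor a moment.

### 3.2 The cube law

Assume (A2) and (A3). We call $S_t=\operatorname{sign}(x_t-c)$ the *symbol* at time $t$, and $\omega=(S_{-1},S_{-2},\dots)$ the *past*. Lemma 3 shows that

$$\nu(G)=\lim_{h\to0}\frac1{2h}\,\mathbb P\big(|x_0-c|<h,\ \omega\in G\big)$$

defines a finite non-zero measure. For $\nu$-almost every $\omega$, there is a unique backward orbit $y_0=c$, $z(y_k)=y_{k-1}$, with $\operatorname{sign}(y_k-c)=\omega_k$. We set

$$v_0=1,\qquad v_k=\frac1{(z^k)'(y_k)},\qquad \|v\|^2=\sum_{k\ge0}v_k^2 .$$

For a real sequence $e=(e_k)_{k\ge0}$ and a fair sign $S$ independent of the noise, let

$$m(e)=\mathbb E\operatorname{Var}\big(S\mid (Se_k+\varepsilon_k)_{k\ge0}\big).$$

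**Theorem 2.** *Assume (A2) and (A3).*

*(i) For every noise law there is a constant $C$ such that $r(\sigma)\le C\sigma^3$. Moreover, the posterior median $\tilde x_0$ satisfies, for all $n\ge1$,*

$$\mathbb P\big(|\tilde x_0-x_0|>C_0\lambda^{-n}\big)\le Cn\sigma .$$

*(ii) If (A4) also holds, then*

$$\lim_{\sigma\to0}\frac{r(\sigma)}{\sigma^3}=\Gamma:=\int\|v\|^2\int_{\mathbb R}s^2\,m(sv)\,ds\;\nu(d\omega),\qquad 0<\Gamma<\infty. \tag{2}$$

The exponent depends neither on the tails of the noise nor on the order $\ell$ of the turning point. Assertion (i) also shows that the error is concentrated on rare times. Taking $n$ of order $\eta/\sigma$, all but a proportion $O(\eta)$ of the states are recovered with an error exponentially small in $1/\sigma$.

**Corollary 1.** *Let $z(x)=ax(1-x)$. For $a=4$, and for Lebesgue almost every $a\in(1,4)$ such that $z$ has no attracting cycle, $z$ has an absolutely continuous invariant probability $\mu$ for which (A2) and (A3) hold. Hence $r(\sigma)\sim\Gamma\sigma^3$ for every noise satisfying (A4).*

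Indeed, (A2) holds with $\xi(x)=x-1/2$ and $\ell=2$. Avila and Moreira [1, Theorems A and B] proved that almost every parameter without an attracting cycle satisfies

$$\liminf_n\frac{\log|(z^n)'(c_1)|}{n}>0,\qquad \limsup_n\frac{-\log|c_n-c|}{\log n}=1 .$$

The second property gives (c). The first is the Collet–Eckmann condition. For a unimodal map with negative Schwarzian derivative and a quadratic critical point, it implies (a) [15]. It also implies the existence of an invariant probability with $\mu(A)\le C_0|A|^{1/2}$ [16]. These parameters form a set of positive measure [8]. The case $a=4$ is checked in Section 4.

### 3.3 A median estimator for an unknown evolution function

Fix $M\geq1$ and let $T=\lceil M\log(1/\sigma)\rceil$. From $u_1,\dots,u_N$ we build the following filter.

- ▷ For $T<t\le N-T$, the *context* of $t$ is the vector of integers $(\lfloor u_{t+j}/\sigma\rfloor)_{0<|j|\le T}$.
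- ▷ Two such times belong to the same *group* if they have the same context and are congruent modulo $T+1$.
- ▷ The estimate $\hat x_t$ is a median of the observations in the group of $t$, projected on $[0,1]$. At the other $2T$ times, $\hat x_t=0$.

Matching windows comes from [10], contexts without their centre from [19], and the use of medians against outliers in this problem from [5].

**Theorem 3.** *Assume (A2), (A3) and (A5), and let $M\ge\max(1,2/\log\lambda)$. There are constants $C$ and $M'$, depending on $z$, $\mu$, $M$ and the noise law, such that for $\sigma\le1/2$ and $N\ge\sigma^{-M'}$,*

$$\frac1N\sum_{t=1}^N\mathbb E(\hat x_t-x_t)^2\le C\sigma^3 .$$

The filter needs only $\sigma$ and a lower bound on $\lambda$. If (A4) also holds, Theorem 2 shows that its order cannot be improved, even by an oracle that knows the whole model. We do not claim that it attains the constant $\Gamma$, or that $M'$ is optimal.

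### 3.4 Evolution functions without a fold

To isolate the role of the turning point, we remove it.

**(A2')** *Two disjoint closed subintervals $I_-$ and $I_+$ of $[0,1]$ are each mapped onto $[0,1]$ by $z$, which is $C^2$ with $|z'|>1$ on them. The set $X$ consists of the points whose orbit stays in $I_-\cup I_+$. Under $\mu$, the symbols $S_t$, defined by $x_t\in I_{S_t}$, are independent fair signs.*

Let $\Lambda_n=\max|(z^n)'|$ over the domain of $z^n$, and let $\chi=\lim_n n^{-1}\log\Lambda_n$. The limit exists by submultiplicativity.

**Theorem 4.** *Assume (A2').*

*(i) For every noise law and every $q$, $r(\sigma)=O(\sigma^q)$.*

*(ii) Assume (A4), and that $p(w)(1+|w|)^{1+\alpha}$ stays between two positive constants for some $\alpha>0$. Then, as $\sigma\to0$,*

$$\log r(\sigma)\sim-\frac{\beta}{2\chi}\log^2(1/\sigma),\qquad \beta=\min\Big(\alpha,\frac{1+\alpha}2\Big).$$

The Cauchy law, with $\alpha=1$, separates two mechanisms. For heavier tails, the cheapest confusion is a run of observations far from two competing orbits. For lighter tails, it is a run in which some observations follow one orbit and the rest follow the other.

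## 4 Example

Let $z(x)=4x(1-x)$, and let $\mu$ have density $1/(\pi\sqrt{x(1-x)})$. The substitution $x=\sin^2(\pi\vartheta/2)$ conjugates $z$ to the full tent map. Since $c_1=1$ and $c_n=0$ for $n\geq2$, (A3) holds with $\lambda=2$ and $\gamma=1/2$.

The past consists of independent fair signs and is independent of $x_0$. Thus $\nu$ is $2/\pi$ times its law. The conjugacy also gives $v_k^2=4^{-k}y_{k-1}$ for $k\ge1$.

### 4.1 Gaussian noise

For standard Gaussian noise, $m(e)$ depends only on $\|e\|$. Equation (2) becomes

$$\Gamma=\frac{2\kappa}{\pi}\,\mathbb E\Big[\Big(1+\sum_{k\ge1}4^{-k}y_{k-1}\Big)^{-1/2}\Big],\qquad \kappa=\frac1{\sqrt{2\pi}}\iint\frac{s^2e^{-(s^2+w^2)/2}}{\cosh(sw)}\,ds\,dw .$$

The quantity in parentheses lies between $9/8$ and $29/24$ and has mean $7/6$. Numerically, $\kappa\approx1.53$ and $\Gamma\approx0.90$.

The proportion of the noise variance that no filter can eliminate is therefore asymptotic to about $0.90\,\sigma$. At the level $\sigma=5\%$ used in [5], this leading term is 4.5%. It is an asymptotic figure about the trajectory, so it is not directly comparable with the percentages in [5], which concern the wavelet coefficients of $z$.

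### 4.2 Bounded and leptokurtic noise

For uniform noise, $\Gamma>0$. The exact recovery of [10, 11] therefore fails for this map at arbitrarily small noise levels.

For Cauchy noise, the raw observations have infinite mean squared error, and projecting them on $[0,1]$ leaves an error of order $\sigma$. The filter of Theorem 3 reduces it to the order $\sigma^3$.

For $a>2+\sqrt5$, the logistic map restricted to its invariant Cantor set, with fair symbols, satisfies (A2') with $\chi=\log a$. Cauchy noise then gives $\log r(\sigma)\sim-\log^2(1/\sigma)/(2\log a)$.

## 5 Conclusion

For almost every chaotic logistic map and every noise satisfying (A4), the limit of noise reduction is $\Gamma\sigma^3$ to first order.

- ▷ This error comes from passages near the turning point, and $\Gamma$ is the averaged error of a decision between two mirror trajectories.
- ▷ Outliers do not change its order, because a large discrepancy between two trajectories requires a long run of them.
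- ▷ Under (A5), the same order is reached without knowing the evolution function.

Our constants are not uniform in the parameter, and our sharp results are one-dimensional. We leave open whether the tangencies of Hénon-like attractors produce the same cube law.

## References

[1] Avila, A. and Moreira, C.G. (2005), *Statistical properties of unimodal maps: the quadratic family*, Annals of Mathematics, 161, 2: 831-881

[2] Chen, B. and Wornell, G.W. (1998), *Analog error-correcting codes based on chaotic dynamical systems*, IEEE Transactions on Communications, 46, 7: 881-890

[3] Farmer, J. and Sidorowich, J. (1991), *Optimal shadowing and noise reduction*, Physica D, 47, 3: 373-392

[4] Furstenberg, H. (1967), *Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation*, Mathematical Systems Theory, 1: 1-49

[5] Garcin, M. and Guégan, D. (2015), *Optimal wavelet shrinkage of a noisy dynamical system with non-linear noise impact*, CES Working Papers, 2015.85

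[6] Guo, D., Shamai, S. and Verdú, S. (2005), *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Transactions on Information Theory, 51, 4: 1261-1282

[7] Hammel, S. (1990), *A noise reduction method for chaotic systems*, Physics Letters A, 148, 8: 421-428

[8] Jakobson, M. (1981), *Absolutely continuous invariant measures for one-parameter families of one-dimensional maps*, Communications in Mathematical Physics, 81: 39-88

[9] Judd, K. and Smith, L. (2001), *Indistinguishable states I: perfect model scenario*, Physica D, 151: 125-141

[10] Lalley, S.P. (1999), *Beneath the noise, chaos*, Annals of Statistics, 27, 2: 461-479

[11] Lalley, S.P. and Nobel, A.B. (2006), *Denoising deterministic time series*, Dynamics of Partial Differential Equations, 3, 4: 259-279

[12] Ledrappier, F. (1981), *Some properties of absolutely continuous invariant measures on an interval*, Ergodic Theory and Dynamical Systems, 1: 77-93

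[13] McGoff, K., Mukherjee, S. and Pillai, N. (2015), *Statistical inference for dynamical systems: a review*, Statistics Surveys, 9: 209-252

[14] Merhav, N. (2023), *Trade-offs between weak-noise performance and probability of anomaly in parameter estimation from noisy chaotic signals*, arXiv:2308.00506

[15] Nowicki, T. (1988), *A positive Liapunov exponent for the critical value of an S-unimodal mapping implies uniform hyperbolicity*, Ergodic Theory and Dynamical Systems, 8: 425-435

[16] Nowicki, T. and van Strien, S. (1991), *Invariant measures exist under a summability condition for unimodal maps*, Inventiones Mathematicae, 105: 123-136

[17] Sivaramakrishnan, K. and Weissman, T. (2008), *Universal denoising of discrete-time continuous-amplitude signals*, arXiv:0807.3396

[18] Walters, P. (1982), *An introduction to ergodic theory*, Springer, New York

[19] Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S. and Weinberger, M. (2005), *Universal discrete denoising: known channel*, IEEE Transactions on Information Theory, 51, 1: 5-28

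## A Lemmas

It is enough to consider small $\sigma$. Constants $C$ may change from line to line and never depend on $\sigma$. The norm of a measure is its total variation.

A *pair of range $T$* consists of two copies $(x,\varepsilon)$ and $(x',\varepsilon')$ of the model on one probability space, with any dependence between them, such that

$$|u_t-u'_t|\le\sigma\qquad\text{for }0<|t|\le T .$$

We always suppose that $T=\infty$, or that $X=[0,1]$ and $T\ge\log(1/\sigma)$. We write $\delta_t=x_t-x'_t$. On random variables and events, a prime refers to the second copy.

The *posterior pair* is obtained by drawing $x'$ from the conditional law of $x$ given $u$, conditionally independently of $x$, and setting $\varepsilon'=(u-x')/\sigma$. This is the usual relatively independent joining. It is stationary, it has infinite range, and

$$2r(\sigma)=\mathbb E|\delta_0|^2. \tag{3}$$

**Lemma 1.** *Assume (A1) and let $K_j=3K^{2j}$. Let $O_{t,j}$ be the event that $|\varepsilon_i|>K^j$ for at least $j/2$ indices $i\in[t-j,t]$, and let $\pi_j$ be its probability. Then $\pi_j^{1/j}\to0$. For a pair of range $T$, $0\le t\le T$ and $j\ge1$,*

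$$\{|\delta_t|>K_j\sigma\}\subset O_{t,j}\cup O'_{t,j}.$$

*In particular, $\mathbb E|\delta_t|^q\le C_q\sigma^q$ for every $q>0$.*

*Proof.* A union bound gives $\pi_j\le2^{j+1}\mathbb P(|\varepsilon_0|>K^j)^{j/2}$, which proves the first claim.

If $j>T$, then $K_j\sigma>1$ and the inclusion is trivial. Otherwise, $|\delta_t|>K_j\sigma$ and (A1) imply $|\delta_i|>3K^j\sigma$ for $t-j\le i\le t$. At least $j$ of these indices satisfy $|u_i-u_i'|\le\sigma$, hence $|\varepsilon_i-\varepsilon'_i|>2K^j$. At each of them one of the two noises exceeds $K^j$, which proves the inclusion.

The moment bound follows because $\sum_jK_{j+1}^q\pi_j<\infty$. □

In the rest of this appendix we assume (A2) and (A3). Let $\phi_-$ and $\phi_+$ be the left and right inverse branches of $z$ on $[0,c_1]$, extended by the value $c$ on $[c_1,1]$. Put $\phi_{\omega,k}=\phi_{\omega_k}\circ\dots\circ\phi_{\omega_1}$, with $\phi_{\omega,0}$ the identity, so that $x_{-k}=\phi_{\omega,k}(x_0)$. We say that $\omega$ is *$k$-regular* on an open interval $U$ if $\phi_{\omega,j}(U)\subset(0,c_1)$ for $0\le j<k$.

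**Lemma 2.** *Let $U=(y-h,y+h)\subset(0,1)$.*

*(i) If $\omega$ is $k$-regular on $U$, then $\phi=\phi_{\omega,k}$ is a diffeomorphism on $U$ with inverse $z^k$. For $\eta<1$ and $|x-y|\le\eta h$,*

$$(1+\eta)^{-2}\le\phi'(x)/\phi'(y)\le(1-\eta)^{-2}.$$

*(ii) Let $x_{-n},\dots,x_0$ be a piece of orbit with $x_0\in U$. If its past is not $n$-regular on $U$, there is $k<n$ such that $c_{k+1}\in U$ and $|x_{-k}-c_1|\le C_0\lambda^{-k}$.*

*(iii) Let $\theta=\lambda^{-1/2}$. If $z^k$ is monotone on an interval $I$ and $c\in z^k(I)$, then $|I|\le C\theta^k|z^k(I)|$.*

*Proof.* (i) This is the classical Koebe estimate. The map $\phi$ has non-negative Schwarzian derivative, so $f=|\phi'|^{-1/2}$ is positive and concave on $U$. Therefore $1-\eta\le f(x)/f(y)\le1+\eta$.

(ii) Let $k$ be the first index for which $I=\phi_{\omega,k}(U)$ is not contained in $(0,c_1)$. This open subinterval of $(0,1)$ contains $x_{-k}=z(x_{-k-1})\le c_1$, so it contains $c_1$. The map $z^k$ sends $I$ monotonically onto $U$, and (A3a) gives the claim.

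(iii) Let $h_k=\min(c,1-c,|c_1-c|,\dots,|c_k-c|)$. By (A3c), $h_k\ge\theta^k/C$. If $|z^k(I)|\ge h_k/2$, the claim follows from (A3a).

Otherwise, $z^k(I)$ lies in $V=(c-h_k/2,c+h_k/2)$. No point of $I$ hits $c$ before time $k$, so all its points have the same first $k$ symbols. By (ii), the corresponding branch $\phi$ is regular on $(c-h_k,c+h_k)$. By (i), $|\phi'|$ varies by a factor at most 9 on $V$. Hence $|\phi'|\le9|\phi(V)|/h_k\le C\theta^k$ on $V$. □

When $\omega$ is $k$-regular near $c$, we have $v_k=\phi_{\omega,k}'(c)$. We set $v_k=0$ otherwise. Assertion (iii) gives $|v_k|\le C\theta^k$.

The next lemma is a quantitative form, at the turning point, of the local product structure of [12]. Let $B_h=(c-h,c+h)$. Let $\Omega_h$ be the closed set of pasts that are $k$-regular on $B_h$ for every $k$, and let $\Omega=\bigcup_{h>0}\Omega_h$.

**Lemma 3.** *There is a finite non-zero measure $\nu$ on $\Omega$ such that, on $\{x_0\in B_h\}$, the law of $(x_0,\omega)$ differs from $dx\otimes\nu$ by $O(h^{3/2})$ in total variation. In particular, $\mu(B_h)\le Ch$ for all $h>0$.*

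*Proof.* We construct $\nu$ with $c$ replaced by any centre $y\in(0,1)$ such that $c_n\ne y$ for all $n\geq1$ and $n^{-1}\log|c_n-y|\to0$.

*Irregular pasts.* By Lemma 2 (ii), stationarity and (A3b), for every $q$,

$$\mathbb P(x_0\in B_h,\ \omega\notin\Omega_h)\le C\sum_{k:\,c_{k+1}\in B_h}\lambda^{-\gamma k}=O(h^q). \tag{4}$$

Indeed, the smallest index in the sum, divided by $\log(1/h)$, tends to infinity.

*Regular pasts.* Let $G\subset\Omega_h$ be closed, and let $G_k$ be the set of its prefixes of length $k$. For a Borel set $A\subset B_h$,

$$\mathbb P(x_0\in A,\ \omega\in G)=\lim_k\sum_{w\in G_k}\mu(\phi_{w,k}(A)).$$

The sets $\phi_{w,k}(B_h)$ lie in distinct intervals $J_w$ of the partition of $[0,1]$ according to the first $k$ symbols. The mesh of this partition tends to zero. Averaging the density of $\mu$ over its intervals thus changes the density by $o(1)$ in $L^1$, and

$$\mathbb P(x_0\in A,\ \omega\in G)=\lim_k\sum_{w\in G_k}\frac{\mu(J_w)}{|J_w|}\int_A|\phi_{w,k}'| .$$

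Apply Lemma 2 (i) to compare a set $A\subset B_{\eta h}$ with a smaller and smaller interval $B_e$. By inner regularity, the comparison extends to Borel sets $G\subset\Omega_h$. It shows that $\mathbb P(x_0\in B_e,\omega\in G)/(2e)$ converges as $e\to0$, uniformly in $G$, to a measure $\nu(G)$. It also gives

$$(1+\eta)^{-2}|A|\,\nu(G)\le\mathbb P(x_0\in A,\ \omega\in G)\le(1-\eta)^{-2}|A|\,\nu(G). \tag{5}$$

These measures are consistent as $h$ varies, and (5) extends from rectangles to measurable subsets of $B_{\eta h}\times\Omega_h$.

By (4) and (5), $\nu(\Omega_{h/2}\setminus\Omega_h)=O(h^{q-1})$. Hence $\nu$ is finite and $\nu(\Omega\setminus\Omega_h)=O(h^{q-1})$ for $q>1$. Using this estimate, (4) and (5) with $\Omega_{\sqrt h}$ and $\eta=\sqrt h$ gives the total variation bound.

*Positivity.* By the Borel–Cantelli lemma, almost every $y$ is an admissible centre. Choose one that is also a Lebesgue point at which the density of $\mu$ is positive. Its measure $\nu$ is non-zero, so by (5) the density is bounded below on an open interval around $y$. By (A3a), this interval contains a point $x$ with $z^j(x)=c$ for some $j$. Invariance then gives, for small $h$,

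$$\mu\big((c-h,c+h)\big)\ge\mu\big((x-hK^{-j},x+hK^{-j})\big)\ge h/C .$$

The measure attached to the centre $c$ is therefore non-zero. □

**Lemma 4.** *For a pair of range $T$, let $F_t=\{S_t\ne S'_t\}$. For $0\le t\le T$,*

$$\mathbb E\big[(1+|\delta_t|/\sigma)^4\,\mathbf 1_{F_t}\big]\le C\sigma. \tag{6}$$

*Moreover, $\mathbb E\delta_0^2\le C\sigma^3+C\lambda^{-2T}$.*

*Proof.* On $F_t$, both $x_t$ and $x'_t$ are within $|\delta_t|$ of $c$. In each copy, the trajectory is independent of the noise. Lemmas 1 and 3 therefore give

$$\mathbb P\big(F_t,\ K_j\sigma<|\delta_t|\le K_{j+1}\sigma\big)\le2\pi_j\,\mu(B_{K_{j+1}\sigma})\le C\pi_jK_{j+1}\sigma .$$

Also $\mathbb P(F_t,\ |\delta_t|\le K_1\sigma)\le C\sigma$. Summing over $j$ proves (6).

If the symbols agree at times $0,\dots,t-1$, then $z^t$ is monotone between $x_0$ and $x'_0$. Apply Lemma 2 (iii) at the first disagreement, or (A3a) if there is none before $T$. We obtain

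$$\delta_0^2\le C\sum_{0\le t<T}\theta^{2t}\delta_t^2\,\mathbf 1_{F_t}+C_0^2\lambda^{-2T},$$

and we conclude with (6). □

## B Proof of Theorem 1

*Proof.* Take the posterior pair and set $D=\delta_0/\sigma=\varepsilon'_0-\varepsilon_0$. By Lemma 1, the fourth moment of $D$ is bounded. By (3), it suffices to prove that $D\to0$ in probability.

We write $H$ for Shannon entropy and $I$ for mutual information, and use standard facts on dynamical entropy [18]. By (A1), $O(K^{dn})$ orbits approximate all orbits of length $n$ at any fixed accuracy. So the entropy of $(z,\mu)$ is at most $d\log K$.

Fix $\eta>0$. Choose a finite partition of $X$ with $\mu$-null boundaries whose entropy rate is within $\eta$ of the entropy of the system. Let $P_t$ be the cell of $x_t$, and let $Q_t$ be its cell in an arbitrary finer finite partition. Write $P$ and $Q$ for these sequences over $1\le t\le N$. Then

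$$H(Q'\mid Q)\le H(P'\mid P)+H(Q'\mid P')\le NH(P'_0\mid P_0)+H(Q')-H(P').$$

Since $\delta_0\to0$ in probability and the boundaries are null, $H(P'_0\mid P_0)\le\eta$ for small $\sigma$. For such $\sigma$, whatever the finer partition,

$$\limsup_N N^{-1}H(Q'\mid Q)\le2\eta .$$

The $\varepsilon_t$ are independent of each other and of $Q$. With stationarity, this gives

$$N\,I(\varepsilon_0;Q_0,Q'_0)\le I(\varepsilon_1,\dots,\varepsilon_N;Q,Q')\le H(Q'\mid Q).$$

Letting $N\to\infty$ and then refining the partition, we get $I(\varepsilon_0;x_0,x_0')\le2\eta$. Hence $I(\varepsilon_0;D)\to0$ as $\sigma\to0$.

Let $\varphi$ be the characteristic function of the noise. The variable $\varepsilon_0+D$ has the law of $\varepsilon_0$, so Pinsker's inequality yields

$$\varphi(\zeta)=\varphi(\zeta)\,\mathbb E e^{i\zeta\cdot D}+o(1).$$

Since $\varphi$ does not vanish near the origin, $\mathbb Ee^{i\zeta\cdot D}\to1$ on a neighbourhood of the origin. Thus $D\to0$ in probability. □

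## C Proof of Theorem 2

*Proof.* We use the posterior pair.

(i) The first claim follows from (3) and Lemma 4. If $|\delta_0|>C_0\lambda^{-n}$, the symbols disagree at one of the times $0,\dots,n-1$. By (6), this has probability at most $Cn\sigma$. Given $u$, the variable $x'_0$ is independent of $x_0$ and lies on each side of $\tilde x_0$, in the wide sense, with probability at least $1/2$. Hence $\mathbb P(|\tilde x_0-x_0|>e)\le2\,\mathbb P(|\delta_0|>e)$ for every $e$, which proves the second claim.

(ii) Put $s=\xi(x_0)/\sigma$ and $E_L=\{|s|\le L\}$, for a fixed $L>0$. By Lemma 3, $\mathbb P(E_L)=O(\sigma)$.

**Step 1: passages near the turning point are isolated.** Fix $n$ and let $T_\sigma=\lceil2\ell\log(1/\sigma)/\log\lambda\rceil$. Define

$$G_n=E_L\cap\{S_t=S'_t\text{ for }-n\le t\le T_\sigma,\ t\ne0\}.$$

We claim that

$$\mathbb P(E_L\setminus G_n)=o(\sigma). \tag{7}$$

A disagreement at time $t$ implies $|x_t-c|\le|\delta_t|$, and $\mathbb P(|\delta_t|>\sqrt\sigma)\le C\sigma^2$ by Lemma 1 and stationarity. So it suffices to bound the probability that $E_L$ holds and $|x_t-c|\le\sqrt\sigma$ at one of the times considered.

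For $-n\le t<0$, this would force $|c_{|t|}-c|=O(\sqrt\sigma)$, which is impossible for small $\sigma$.

For $1\le t\le T_\sigma$, put $h=\sigma^{1/4}$. By (A3c), $B_{2h}$ contains none of $c_1,\dots,c_{T_\sigma}$ when $\sigma$ is small. Suppose that $|\xi(x)|\le L\sigma$ and $|z^t(x)-c|\le h^2$. By Lemma 2, $x=\phi(z^t(x))$ for a branch $\phi$ that is regular on $B_{2h}$, and $|\phi'|$ varies by a factor at most 9 on $B_h$.

The interval $\phi(B_h)$ does not contain $c$, and it extends at least $|\phi(B_h)|/36$ on both sides of $x$. Therefore $|\phi(B_h)|\le36|x-c|$, and $\phi(B_h)\subset B_{C\sigma}$. For a given $t$, these intervals are disjoint for distinct branches. In each of them, $\phi(B_{h^2})$ fills a proportion at most $9h$.

The points $x$ in question, over all $t\le T_\sigma$, thus have Lebesgue measure at most $C\sigma hT_\sigma=o(\sigma)$. By Lemma 3, their $\mu$-measure is also $o(\sigma)$. This proves (7).

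On $G_n$, (A3a) gives

$$b\sigma^\ell\,\big||s|^\ell-|s'|^\ell\big|=|\delta_1|\le C_0\sigma^{2\ell},\qquad\text{hence}\qquad\big||s|-|s'|\big|\le C\sigma. \tag{8}$$

**Step 2: the limit experiment.** Let $W_k=(u_{-k}-\phi_{\omega,k}(c))/\sigma$ for $k\ge0$. Let $\mathbb Q_\sigma$ be the image of $\sigma^{-1}\mathbb P(\,\cdot\cap E_L)$ by $(s,\omega,W)$, and let

$$\mathbb Q_0=\mathbf 1_{\{|s|\le L\}}\,ds\;\nu(d\omega)\bigotimes_{k\ge0}p(w_k-sv_k)\,dw_k .$$

We show that $\|\mathbb Q_\sigma-\mathbb Q_0\|\to0$. The marginals of $(s,\omega)$ converge in total variation, by Lemma 3 and because $\xi'(c)=1$. Given $(s,\omega)$, the $W_k$ are independent copies of the noise, shifted by

$$e_k=\big(\phi_{\omega,k}(\xi^{-1}(\sigma s))-\phi_{\omega,k}(c)\big)/\sigma .$$

For fixed $s$ and $\omega\in\Omega$, Lemma 2 (i) gives $e_k=sv_k(1+o(1))$ uniformly in $k$. By (A4), the distance between the two conditional laws is at most $C\sum_k|e_k-sv_k|^\tau$. This tends to zero because $|v_k|\le C\theta^k$. Dominated convergence proves the claim.

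Now set $g=\mathbb E[S_0\mid u,x_1,\omega]$. The variables $x_1$ and $|s|$ determine each other. The observations at positive times are functions of $x_1$ and of independent noise. Therefore

$$g=\mathbb E\big[S_0\,\big|\,|s|,\omega,W\big]=:g_\sigma(|s|,\omega,W).$$

Let $g_0$, with values in $[-1,1]$, be the corresponding conditional mean of $\operatorname{sign}s$ under $\mathbb Q_0$. Denote by a bar the image of a measure by $(|s|,\omega,W)$. Then $g_\sigma\bar{\mathbb Q}_\sigma-g_0\bar{\mathbb Q}_0$ is the image of $(\operatorname{sign}s)(\mathbb Q_\sigma-\mathbb Q_0)$, so

$$\int|g_\sigma-g_0|\,d\mathbb Q_\sigma\le2\|\mathbb Q_\sigma-\mathbb Q_0\|\to0. \tag{9}$$

**Step 3: revealing $x_1$ and $\omega$ changes nothing to first order.** We prove that

$$\mathbb E\big[|g-g'|\,\mathbf 1_{E_L}\big]=o(\sigma). \tag{10}$$

Use Step 2 with $L+1$ in place of $L$, and fix $\eta>0$. There are $n$ and a bounded uniformly continuous function $f$ of $(|s|,\omega_1,\dots,\omega_n,W_0,\dots,W_n)$ with $\int|g_0-f|\,d\mathbb Q_0\le\eta$. By Step 2,

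$$\mathbb E\big[|g-f|\,\mathbf 1_{E_{L+1}}\big]\le(\eta+o(1))\sigma,$$

and the same holds for the second copy.

On $G_n$, the two copies share $\omega_1,\dots,\omega_n$ and the observations, hence also $W_0,\dots,W_n$. By (8), $E'_{L+1}$ holds there and $f-f'=o(1)$ uniformly. With (7), the left side of (10) is at most $(2\eta+o(1))\sigma$. As $\eta$ is arbitrary, (10) follows.

By conditional independence given $u$, we have $\mathbb E[S'_0\mid x,u]=\mathbb E[g'\mid x,u]$. Let $\Psi$ be a bounded function of $(|s|,\omega)$ that vanishes outside $E_L$. Since $\mathbf 1_{F_0}=(1-S_0S'_0)/2$, equations (10) and (9) give

$$\begin{aligned}\mathbb E[\Psi\mathbf 1_{F_0}]&=\tfrac12\mathbb E[\Psi(1-S_0g')]\\&=\tfrac12\mathbb E[\Psi(1-S_0g)]+o(\sigma)\\&=\frac\sigma2\iint\Psi\,m(sv)\,ds\,\nu(d\omega)+o(\sigma).\end{aligned} \tag{11}$$

In the last line we used that, under $\mathbb Q_0$, the sign of $s$ is fair given $(|s|,\omega)$.

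**Step 4: summing the errors.** By (A3a), two distinct states eventually have different symbols. Let $A_k=\{S_t=S'_t\text{ for }-k\le t<0\}$. We decompose (3) according to the first disagreement at a time $k\geq0$, and shift that time to zero:

$$2r(\sigma)=\sum_{k\ge0}\mathbb E\big[\delta_{-k}^2\,\mathbf 1_{F_0\cap A_k}\big]. \tag{12}$$

On $F_0\cap A_k$, Lemma 2 (iii) gives $|\delta_{-k}|\le C\theta^k|\delta_0|$. By (6), the term of index $k$ is at most $C\theta^{2k}\sigma^3$. It is therefore enough to find the limit of each term divided by $\sigma^3$. Fix $k$ and split the expectation into three parts.

- ▷ On $F_0\setminus E_L$, we have $|\delta_0|\ge L\sigma/\max\xi'$. By (6), this part is at most $CL^{-2}\sigma^3$, with $C$ independent of $L$.
- ▷ The part on $E_L\setminus G_k$ is $o(\sigma^3)$, by (6), (7) and the Cauchy–Schwarz inequality.
- ▷ On $F_0\cap G_k$, which is contained in $A_k$, (8) gives $s'=-s+O(\sigma)$. By Lemma 2 (ii), the common branch $\phi_{\omega,k}$ is one of finitely many diffeomorphisms defined near $c$. Hence $\delta_{-k}=2\sigma sv_k+o(\sigma)$ uniformly.

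We apply (7) and (11) with $\Psi=s^2v_k^2\mathbf 1_{E_L}$, and then let $L\to\infty$. This yields

$$\sigma^{-3}\,\mathbb E\big[\delta_{-k}^2\mathbf 1_{F_0\cap A_k}\big]\longrightarrow2\int v_k^2\int_{\mathbb R}s^2m(sv)\,ds\,\nu(d\omega).$$

Summing in (12) proves the limit in (2), which is finite by (i).

Finally, let $\mathbb P_\pm$ be the laws of $(\pm e_k+\varepsilon_k)_{k\ge0}$. Then

$$m(e)=\int\frac{2\,d\mathbb P_+\,d\mathbb P_-}{d\mathbb P_++d\mathbb P_-}\ge\int d\mathbb P_+\wedge d\mathbb P_-\ge1-C\sum_k|e_k|^\tau. \tag{13}$$

So $m(sv)\ge1/2$ for small $|s|$, uniformly in $\omega$. Since $\nu\ne0$, we get $\Gamma>0$. □

## D Proof of Theorem 3

*Proof.* The $2T$ boundary times contribute at most $2T/N$, which is $O(\sigma^3)$ if $M'\ge4$. Let $t$ be uniform among the other times and independent of the model. Let $n$ be the size of its group. Let $\bar x$ and $V$ be the empirical mean and variance of the true states in this group.

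**Step 1: the states of a group are close.** Draw $t'$ uniformly in the group of $t$. Given $(x,\varepsilon)$, the time $t'$ is also uniform. The two sequences obtained by shifting $(x,\varepsilon)$ by $t$ and by $t'$ are therefore copies of the model. Their contexts agree, so they form a pair of range $T$. As $\lambda^{-2T}\le\sigma^4$, Lemma 4 gives

$$\mathbb EV=\mathbb E(x_t-\bar x)^2=\tfrac12\mathbb E(x_t-x_{t'})^2\le C\sigma^3. \tag{14}$$

**Step 2: most groups are large.** Put $i_j=\lfloor\varepsilon_{t+j}\rfloor$ and $\Pi=\prod_{0<|j|\le T}(1+|i_j|)$. By (A5), $\mathbb E\Pi^\alpha\le C^{2T}$. Hence $\mathbb P(\Pi>\sigma^{-B})\le\sigma^3$ for a large constant $B$. The number of integer vectors with $\Pi\le\sigma^{-B}$ is at most

$$\sigma^{-2B}\Big(\sum_{i\in\mathbb Z}(1+|i|)^{-2}\Big)^{2T}.$$

Divide $[0,1]$ into $\lceil K^{2T}/\sigma\rceil$ equal intervals. The one containing $x_{t-T}$ places each $x_{t+j}$, $|j|\le T$, in an interval of length $\sigma$. Together with $(i_j)$, it leaves at most $3^{2T}$ possible contexts.

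So there is a deterministic set of at most $\sigma^{-B'}$ contexts, for a constant $B'$, that has probability at least $1-\sigma^3$. These contexts give at most $(T+1)\sigma^{-B'}$ groups. For $M'=B'+7$ we obtain

$$\mathbb P(n<\sigma^{-3})\le\sigma^3+\frac{(T+1)\sigma^{-B'-3}}{N-2T}\le C\sigma^3. \tag{15}$$

**Step 3: the median of a large group.** Condition on $t$, on the trajectory and on the noise at all times not congruent to $t$ modulo $T+1$. This fixes the group of $t$, and the noises at its times remain independent with their original law.

Let $\Phi$ be the distribution function of the noise and $p_1=\sup p$. By (A5), $\Phi(w)\ge\frac12+p_0\min(w,1)$ for $w\ge0$ and some $p_0\in(0,1/2]$. Put $\rho=\sqrt V/\sigma$. We claim that, for a large constant $C_1$,

$$\frac1n\sum_i\Phi\Big(\frac{\bar x-x_i}\sigma+C_1\rho+\sigma\Big)\ge\frac12+p_0\sigma,$$

where the sum runs over the group.

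If $\rho\le p_0/(2p_1)$, the left side is at least $\Phi(C_1\rho+\sigma)-p_1\rho$, and $C_1\ge p_1/p_0$ suffices. Otherwise, Chebyshev's inequality bounds it below by $\frac89\Phi((C_1-3)p_0/(2p_1))$, which exceeds $3/4$ for large $C_1$.

The same argument applies to the lower tail. By Hoeffding's inequality,

$$|\hat x_t-\bar x|\le C_1\sqrt V+\sigma^2$$

outside an event of conditional probability at most $2\exp(-n\sigma^2/C)$. For $n\ge\sigma^{-3}$, this probability is $O(\sigma^3)$. All errors are at most 1, so (14) and (15) complete the proof. □

## E Proof of Theorem 4

*Proof.* Let $\Delta$ be the distance between $I_-$ and $I_+$, let $\lambda=\min|z'|>1$, and put $L=\log(1/\sigma)$. The map $z$ is Lipschitz on $X$.

(i) For the posterior pair, a first disagreement of the symbols at time $k\geq0$ implies $|\delta_0|\le\lambda^{-k}$. By stationarity,

$$r(\sigma)\le C\,\mathbb P(F_0)\le C\,\mathbb P(|\delta_0|\ge\Delta),$$

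and Lemma 1 concludes.

(ii) We use that $\Lambda_k=e^{\chi k+o(L)}$ uniformly for $k=O(L)$.

**Upper bound.** Let $n=\lfloor L/\chi\rfloor$. Consider two trajectories with different symbols at time 0. Looking at their first disagreement from time $-k$ on, we get

$$|\delta_{-k}|\ge\Delta/\max_{j\le k}\Lambda_j\ge e^{-\chi k-o(L)},\qquad0\le k\le n. \tag{16}$$

Partition the trajectories according to their symbols from time $-n$ to time $\lceil L/\log\lambda\rceil$. There are $e^{O(L)}$ cells. Within a cell, each $x_{-k}$, $0\le k\le n$, varies by at most $\sigma$. Let $\varpi_i$ be the posterior probability of cell $i$, and let $f_i$ be the density of $(u_{-n},\dots,u_0)$ given this cell. Jensen's inequality, conditionally on $(u_{-n},\dots,u_0)$, gives the Bhattacharyya bound

$$\mathbb P(F_0)=\sum\mathbb E[\varpi_i\varpi_j]\le\sum\mathbb E\sqrt{\varpi_i\varpi_j}\le\sum\int\sqrt{f_if_j},$$

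where the sums run over pairs of cells with different symbols at time 0.

A shift of size at most 1 changes $p$ by a bounded factor. We may thus replace each cell by one of its trajectories, at the cost of a factor $C^{n+1}$. Direct integration gives

$$\int\sqrt{p(w)p(w+e)}\,dw\le C(1+|e|)^{-\beta}\log(2+|e|).$$

With (16), we obtain

$$\log\mathbb P(F_0)\le-\beta\sum_{k=0}^n(L-\chi k)+o(L^2)=-\frac{\beta L^2}{2\chi}+o(L^2).$$

**Lower bound.** Now let $n=\lceil2L/\chi\rceil$, and choose $y$ with $|(z^n)'(y)|=\Lambda_n$. For $k\le n$,

$$|(z^k)'(z^{n-k}(y))|\ge\Lambda_n/\Lambda_{n-k}=e^{\chi k+o(L)}.$$

Reveal all the symbols except $S_0$, which can only lower the error. Two equally likely trajectories remain. They coincide at positive times and are at least $\Delta$ apart at time 0.

With probability $2^{-n}$, the symbols at times $-n,\dots,-1$ are those of $y,\dots,z^{n-1}(y)$. The inverse branches of a $C^2$ expanding map have uniformly bounded distortion. On this event, the difference of the two trajectories therefore satisfies

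$$|\delta_{-k}|\le e^{-\chi k+o(L)}\quad(k\le n),\qquad|\delta_{-k}|\le\sigma^{2-o(1)}\lambda^{n-k}\quad(k>n).$$

As in (13), the conditional error is at least $\Delta^2/4$ times the overlap $\int d\mathbb P_+\wedge d\mathbb P_-$ of the two laws of the observations. The overlap of product laws is at least the product of the overlaps. By (A4), the times before $-n$ together contribute a factor $1-o(1)$.

For the remaining times, put $l_k=\log(1+|\delta_{-k}|/\sigma)$ and $\Sigma=\sum_{k=0}^nl_k$. Then $\Sigma\le L^2/(2\chi)+o(L^2)$. Measuring the observations in units of $\sigma$, we bound the overlap in two ways.

- ▷ On the box with half-sides $e^{l_k}$ centred on one trajectory, both densities are at least $C^{-n}e^{-(1+\alpha)\Sigma}$. The volume is at least $e^\Sigma$, so the overlap is at least $e^{-\alpha\Sigma-O(L)}$.
- ▷ Split the indices into two sets whose sums of $l_k$ differ by at most $\max_kl_k=O(L)$. Take the unit box centred on the first trajectory in the first set of coordinates, and on the second trajectory in the other set. Both densities are at least $e^{-(1+\alpha)\Sigma/2-O(L)}$ there, and so is the overlap.

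The larger of the two bounds is $e^{-\beta\Sigma-O(L)}$. Since $2^{-n}=e^{-O(L)}$, we get $\log r(\sigma)\ge-\beta L^2/(2\chi)-o(L^2)$, which completes the proof. □
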